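# Convex Populations with Non-Convex Clients: Optimization Lower Bounds as Dimension-Free Limits on Unseen-Client Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) trains on finitely many clients and is evaluated on unseen ones. For a convex population risk, one-pass guarantees contain a statistical term, which shrinks with client heterogeneity, and an optimization term, which one might hope to remove by revisiting clients. We prove that no learner can remove it when clients may be non-convex, gradient dissimilarity is bounded in mean square, and the dimension is unrestricted.

Our main tool turns every smooth zero-chain from first-order optimization into a statistical lower bound on a ball, in dimension exponential in the number of clients up to a logarithm. A second construction, in doubly exponential dimension, makes every client smooth and the population strongly convex. It shows that the number of clients must match the iteration count of accelerated gradient descent up to a logarithm, even with unlimited local data, communication and computation. For polynomially small heterogeneity and enough local data, we determine the optimal number of clients up to constants. This also answers negatively a question of Foster et al. (2019) on removing convexity of the individual losses. In contrast, the optimization term disappears under uniform dissimilarity, and Gaussian perturbation removes it at the price of a dimension factor.

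## 1 Introduction

Federated learning fits a shared model to data held by many clients (McMahan et al., 2017). The data are sampled in two stages: clients come from a population, and records come from each client. A model must therefore generalize both within the participating clients and to unseen clients (Yuan et al., 2022; Hu et al., 2023).

Anonymous (2027) analyze these two levels for client-level differentially private FL. Their unseen-client bound depends on a heterogeneity parameter $G$, and it becomes independent of the training horizon under suitable step sizes. Their excess-risk bound adds a separate optimization error. This suggests a division of labor: recruit enough clients to average out heterogeneity, then train on them for as long as optimization requires.

However, their bound assumes that every client's gradient is close to the average at every parameter value. A common weaker assumption bounds the dissimilarity only in mean square over clients (Karimireddy et al., 2021). The two are interchangeable in the analysis of one-pass stochastic gradient methods, which query each client at a point independent of that client. They need not be interchangeable once clients are revisited. We therefore ask whether a few nearly identical clients suffice when the learner can do anything it likes with them.

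We show that they do not, even if the population risk is strongly convex. With non-convex clients in unrestricted dimension, **complete knowledge of a client is worth only logarithmically many gradient steps in the worst case.** Our contributions are:

- We prove a lifting theorem for arbitrary smooth zero-chains. On a ball, $M$ clients with relative mean-square dissimilarity $\xi$ reveal only $O(M\log(M/\xi))$ coordinates of the chain. The classical $M^{-2}$ smooth and $M^{-1/2}$ Lipschitz convex rates thus bind every learner, up to logarithms, even for polynomially small heterogeneity.
- We determine the dimension-free number of clients, up to one logarithm, for smooth losses with a convex or strongly convex population risk. For polynomially small $G$ and enough local data, it is $\Theta(1+\mathcal T/\log(\beta R/G))$. Here $\mathcal T$ is the iteration count of accelerated gradient descent, $\beta$ is the smoothness, and $R$ bounds the norm of a minimizer.
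- We show that the dependence on $\mathcal T$ disappears under uniform dissimilarity, or by Gaussian perturbation when a factor of the dimension is affordable.

## 2 Related Work

**Generalization in Federated Learning.** Yuan et al. (2022) distinguish the two generalization levels, and Hu et al. (2023) prove bounds under two-level sampling. Anonymous (2027) obtain TV- and KL-based stability bounds for noisy federated averaging. We study lower bounds for all learners, private or not.

**Sample Complexity and Oracle Complexity.** Classical lower bounds count local queries (Nemirovski & Yudin, 1983; Nesterov, 2004). So do the stochastic lower bounds of Arjevani et al. (2023) and Chen et al. (2026), although they permit repeated queries to a sample. Amir et al. (2021) prove generalization lower bounds for full-batch methods. None of these results constrains a learner that sees each sampled function in full.

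The closest work is Foster et al. (2019). For strongly convex risks with condition number $\kappa$, they show that such a learner needs only polylogarithmic dependence on $\kappa$, whereas first-order methods need $\sqrt\kappa$ queries. Their theorem assumes that each sampled loss is convex, and they ask whether this assumption can be removed. We show that it cannot.

**Techniques.** The term zero-chain is from Carmon et al. (2020). Flattening a convex chain near zero follows Woodworth & Srebro (2016). Coordinates missed by every sample appear in the lower bounds for empirical risk minimization of Shalev-Shwartz et al. (2009) and Feldman (2016). Tensor powers are a standard way to separate nearby vectors. We combine these devices so that the missed coordinates hide the optimum from every learner, while each client's gradient stays accurate at any fixed point.

## 3 Problem Formulation

**FL Setup.** Client distributions $\mathcal P_1,\dots,\mathcal P_M$ are drawn independently from a meta-distribution $\Pi$. Client $i$ holds $n$ independent samples from $\mathcal P_i$.

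**Loss and Risk Functions.** The loss $\phi(\theta;z)$ is differentiable in $\theta\in\mathbb R^d$, and differentiation commutes with all expectations. Write $\hat\Phi_i$ for the empirical risk of client $i$, and set
$$\hat\Phi=\frac1M\sum_i\hat\Phi_i,\qquad \Phi_{\mathcal P}=\mathbb E_{z\sim\mathcal P}\,\phi(\cdot;z),\qquad \Phi=\mathbb E_{\mathcal P\sim\Pi}\,\Phi_{\mathcal P}.$$

**Learners.** A learner is any measurable, possibly randomized map from the $M$ datasets to a point $\hat\theta$. It knows $\phi$ and all problem parameters, but not $\Pi$. Its computation and communication are unrestricted.

**Excess Risk.** The excess risk is $\Phi(\hat\theta)-\min\Phi$. Its expectation is at most the sum of the unseen-client gap, the within-client gap and the empirical optimization error (Anonymous, 2027, Eq. 1).

Throughout, $c,C>0$ are absolute constants that may change between occurrences. The centered Euclidean ball of radius $R$ is $\mathbb B_R$.

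## 4 Client Complexity Analysis

We use the following assumptions.

**Assumption 1.** The population risk $\Phi$ is $\beta$-smooth and $\mu$-strongly convex, with $0\le\mu\le\beta$, and has a minimizer in $\mathbb B_R$.

**Assumption 2.** For every $\theta$,
$$\mathbb E_{\mathcal P}\|\nabla\Phi_{\mathcal P}(\theta)-\nabla\Phi(\theta)\|^2\le G^2,\qquad \mathbb E_{\mathcal P}\mathbb E_{z\sim\mathcal P}\|\nabla\phi(\theta;z)-\nabla\Phi_{\mathcal P}(\theta)\|^2\le\varsigma^2 .$$

**Assumption 3.** Every loss $\phi(\cdot;z)$ is $\beta$-smooth. It need not be convex.

We take $G>0$ and put $\nu^2=G^2+\varsigma^2/n$. Assumption 2 gives $\mathbb E\|\nabla\hat\Phi_i(\theta)-\nabla\Phi(\theta)\|^2\le\nu^2$ at each fixed $\theta$.

**Definition 1 (Zero-Chain).** A differentiable $q:\mathbb R^T\to\mathbb R$ is a zero-chain if, for each $j$, the condition $a_j=\dots=a_T=0$ implies $\partial_tq(a)=0$ for all $t>j$.

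Each gradient query to a zero-chain exposes at most one new coordinate. Our first theorem gives a statistical counterpart.

**Theorem 1 (Lifting Zero-Chains).** *Let $q:\mathbb R^T\to\mathbb R$ be a $\beta$-smooth zero-chain with $\|\nabla q(0)\|\le\beta R$. Let $M\ge1$ and $0<\xi\le1/2$. There are a loss in dimension $d\le T(M/\xi)^{CM}$ and a finite family of meta-distributions $(\Pi_y)$, whose clients are point masses, with the following properties.*

1. *The population risk under $\Pi_y$ is exactly $q(W_y^\top\theta)$, where $W_y$ has orthonormal columns.*
2. *Assumption 2 holds for all $\theta\in\mathbb B_R$, with $G=\xi\beta R$ and $\varsigma=0$.*
3. *For uniformly random $y$, every $n$, and every learner with $M$ clients and output in $\mathbb B_R$,*
$$\mathbb E\sum_{t\ge s_*}(W_y^\top\hat\theta)_t^2\le\xi^2R^2,\qquad s_*=\lceil CM\log(M/\xi)\rceil .$$

The proof is in Appendices A and B. Since the population risk is exact, it inherits convexity, smoothness and Lipschitz continuity from $q$.

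**Corollary 1 (Classical convex rates).** *Let $M\ge1$ and $G,R,\beta,L>0$. In each case below there is a family of instances satisfying Assumption 2 on $\mathbb B_R$ with $\varsigma=0$. Every learner with $M$ clients and output in $\mathbb B_R$ incurs the stated excess risk over $\mathbb B_R$ on some instance, with probability at least $9/10$.*

*(a) The population risks are $\beta$-smooth convex quadratics, and the excess risk is at least*
$$\frac{c\beta R^2}{M^2\log^2(2+M+\beta R/G)}.$$

*(b) The population risks are convex and $L$-Lipschitz, and the excess risk is at least*
$$\frac{cLR}{\sqrt{M\log(2+M+L/G)}}.$$

The proof is in Appendix C.

**Remark 1 (Why revisiting fails).** The index $y$ is a long binary string, and each client sees all but a small random fraction of it. Successive columns of $W_y$ are increasingly sensitive to errors in $y$. A point that has progressed along the chain already encodes most of $y$, and an independent client supplies nearly all of the remainder. Its gradient there is therefore accurate. But no point computed from the participating clients can supply the bits that all of them miss.

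The individual losses in Theorem 1 can have large smoothness constants. We next impose all three assumptions on the whole space. For a target excess risk $\alpha>0$, define
$$
(\mathcal T,\mathcal S)=
\begin{cases}
\left(\sqrt{\beta R^2/\alpha},\ \ \nu^2R^2/\alpha^2\right), & \mu=0,\ \ \alpha\le\beta R^2/2000,\\[3pt]
\left(\sqrt{\beta/\mu}\,\log(\mu R^2/\alpha),\ \ \nu^2/(\mu\alpha)\right), & \mu>0,\ \ \alpha\le\mu R^2/2000.
\end{cases}\tag{1}
$$
From now on, $\alpha$ lies in the indicated range. The quantity $\mathcal T$ is the horizon of accelerated gradient descent, and $\mathcal S$ is the usual statistical term. Put $\Lambda=\beta R^2/\alpha+\beta R/G$.

**Theorem 2 (Smooth Clients).** *Let $1\le M\le c\mathcal T/\log\Lambda$. There are a loss and a finite family of meta-distributions satisfying Assumptions 1–3 with $\varsigma=0$ such that the following holds. For every $n$, every learner with $M$ clients has excess risk greater than $\alpha$, with probability at least $9/10$, on some member of the family.*

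The proof is in Appendix D. The dimension is doubly exponential in a polynomial of $\Lambda$.

**Theorem 3 (Reusing a Client).** *Under Assumptions 1–3, suppose that $\nu\le c\beta R\,(\alpha/(\beta R^2))^5$. In every dimension, some learner has excess risk at most $\alpha$ with probability at least $9/10$ using at most*
$$C\left(1+\frac{\mathcal T}{\log(\beta R/\nu)}\right)$$
*clients.*

Let $M^\star$ be the least $M$ such that, for every dimension and loss, some learner has excess risk at most $\alpha$ with probability at least $2/3$ on all instances satisfying Assumptions 1–3.

**Corollary 2 (Minimax number of clients).** *For every $n$,*
$$c\left(\frac{\mathcal T}{\log\Lambda}+\mathcal S\right)\le M^\star\le C(\mathcal T+\mathcal S).$$
*If $G\le c\beta R\,(\alpha/(\beta R^2))^5$ and $n\ge\varsigma^2/G^2$, then*
$$M^\star=\Theta\left(1+\frac{\mathcal T}{\log(\beta R/G)}\right).$$

Theorem 3 and Corollary 2 are proved in Appendix E.

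**Remark 2 (The two generalization levels).** In Theorem 2 the within-client gap is zero. Hence, on its hard instance, a learner's unseen-client gap and optimization error sum to at least $0.9\alpha$, whatever noise, clipping or local steps it uses. We can also move the construction to the sample level by giving every client the same distribution. The same proof then shows that $Mn\ge c\mathcal T/\log(\beta R^2/\alpha+\beta R/\varsigma)$ is necessary for identical clients whenever $\varsigma>0$.

**Remark 3 (Convexity of individual losses).** Let $\kappa=\beta/\mu\ge2$. With convex losses and gradient variance $\sigma^2$, Foster et al. (2019) obtain $\mathbb E\|\nabla\Phi(\hat\theta)\|\le\epsilon$ from $O(\sigma^2\epsilon^{-2}\log^3\kappa)$ samples. Apply Theorem 2 with $n=1$, $\alpha=\mu R^2/2000$ and $G=\sigma=\sqrt{2\mu\alpha}$. Since $\|\nabla\Phi\|^2\ge2\mu(\Phi-\min\Phi)$, accuracy $\epsilon=\sigma/2$ requires $\Omega(\sqrt\kappa/\log\kappa)$ samples for smooth non-convex losses. Their convexity assumption is therefore necessary, whatever the estimator.

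Uniform dissimilarity and bounded dimension give two other ways to avoid the horizon.

**Proposition 1 (Horizon-free regimes).** *Suppose that Assumption 1 holds.*

*(a) If $M\ge2$ and, almost surely, $\sup_\theta\|\nabla\hat\Phi_i(\theta)-\nabla\Phi(\theta)\|\le G$, then some learner has expected excess risk at most $2GR/\sqrt{M-1}$.*

*(b) Under Assumption 2 in dimension $d$, an accelerated method with Gaussian perturbation has excess risk at most $\alpha$, with probability at least $4/5$, whenever $M\ge Cd\nu^2R^2/\alpha^2$.*

The proof is in Appendix F.

**Remark 4 (Uniform versus mean-square dissimilarity).** Take $\mu=\varsigma=0$ and $G=\alpha/(2R)$. Under a uniform bound of the kind used by Anonymous (2027), two clients give expected excess risk at most $\alpha$. Under a mean-square bound with the same $G$, the required number is $\sqrt{\beta R^2/\alpha}$ up to a logarithm.

## 5 Conclusion

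With non-convex clients and mean-square dissimilarity, classical convex optimization lower bounds also limit dimension-free generalization to unseen clients. For smooth clients, revisiting can save a logarithmic factor and no more. Our constructions need very high dimension, and whether polynomial dimension suffices remains open. The lower bounds cover private learners. We make no privacy claim for the upper bounds.

## A The Encoding

Fix $M\ge1$ and $p\in(0,1/2]$. Put $\varepsilon=\sqrt p$ and $\ell=\lceil p^{-M-1}\rceil$. Let $s$ be the least positive integer with $3^{1-s}\ell\le p$. Then
$$s\le CM\log(1/p).\tag{2}$$

Choose unit vectors $u_+,u_-\in\mathbb R^2$ with inner product $\exp(-3^{1-s})$. For $y\in\{+,-\}^\ell$, define
$$v_1(y)=\bigotimes_{j=1}^\ell u_{y_j},\qquad v_{t+1}(y)=v_t(y)^{\otimes3}.$$
These unit vectors lie in $H_1=(\mathbb R^2)^{\otimes\ell}$ and $H_{t+1}=H_t^{\otimes3}$. With $\operatorname{Ham}$ denoting Hamming distance,
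$$\rho_t(y,y'):=\langle v_t(y),v_t(y')\rangle=\exp\left(-3^{t-s}\operatorname{Ham}(y,y')\right).$$
Thus $\omega_t=1-\rho_t$ satisfies
$$0\le\omega_1\le p,\qquad \omega_t\le\omega_{t+1}\le\min\{1,3\omega_t\}.\tag{3}$$

A *view* $z$ of $y$ erases each bit independently with probability $p$. Let $Y(z)$ be the set of strings consistent with $z$. Let $P_{z,t}$ be the orthogonal projection onto the span of $\{v_t(y'):y'\in Y(z)\}$, and let $P_{y,t}=v_t(y)v_t(y)^\top$. Write $P_z$ and $P_y$ for their direct sums on $H=\bigoplus_{t\le T}H_t$.

**Lemma 1.** *For fixed $y$ and $x\in H$, we have $\mathbb E_z\|(P_z-P_y)x\|^2\le p\|x\|^2$.*

*Proof.* Group the tensor factors of $H_t$ by the bit index $j$. In group $j$, let $E_j$ project onto $u_{y_j}^{\otimes3^{t-1}}$, and let $F_j$ project onto the span of $u_+^{\otimes3^{t-1}}$ and $u_-^{\otimes3^{t-1}}$. Then $P_{z,t}$ is the tensor product of $F_j$ over erased bits and $E_j$ over the others. By independence,
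$$\mathbb EP_{z,t}=\bigotimes_j\big(E_j+p(F_j-E_j)\big).$$
This operator fixes $v_t(y)$ and has norm at most $p$ on its orthogonal complement. Since $P_z-P_y$ is an orthogonal projection, the quantity to be bounded equals $\langle x,(\mathbb EP_z-P_y)x\rangle\le p\|x\|^2$. □

**Lemma 2.** *Let $w_t(y)$ be unit vectors with $|\langle w_t(y),w_t(y')\rangle-\rho_t(y,y')|\le\gamma$ for all $t,y,y'$. Let $y$ be uniform. If $\hat\theta=(\hat\theta_t)_{t\le T}$ has norm at most one and is computed from $M$ independent views and independent randomness, then*
$$\mathbb E\sum_{t\ge s}\langle w_t(y),\hat\theta_t\rangle^2\le\sqrt{3p}+\gamma .$$

*Proof.* Let $Z$ denote the views, and let $y'$ be a conditionally independent copy of $y$ given $Z$. Unconditionally, the bits of $y$ and $y'$ differ independently with probability $p^M/2$. Hence
$$\mathbb E\rho_s(y,y')^2=\left(1-\tfrac12(1-e^{-2})p^M\right)^\ell\le e^{-1/(3p)}\le3p.$$
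For $t\ge s$, the matrix $\Sigma_t=\mathbb E[w_t(y)w_t(y)^\top\mid Z]$ satisfies
$$\|\Sigma_t\|_{\rm op}\le\|\Sigma_t\|_F=\mathbb E[\langle w_t(y),w_t(y')\rangle^2\mid Z]^{1/2}\le\mathbb E[\rho_s^2\mid Z]^{1/2}+\gamma .$$
Multiply by $\|\hat\theta_t\|^2$, sum over $t\ge s$, and apply Jensen's inequality. □

**Lemma 3.** *For $k=\lceil C\ell/p\rceil$ and each $t$, there are unit vectors $w_t(y)\in\mathbb R^k$ with the following properties.*

*(a) For all $y,y'$, we have $|\langle w_t(y),w_t(y')\rangle-\rho_t(y,y')|\le4\varepsilon$.*

*(b) For every $\theta\in\mathbb R^k$ there is $x\in H_t$ with $\|x\|\le\|\theta\|$ and $\max_y|\langle w_t(y),\theta\rangle-\langle v_t(y),x\rangle|\le\varepsilon\|\theta\|$.*

*Proof.* We use the matrix deviation inequality (Liaw et al., 2017). For a standard Gaussian matrix $A$ with $k$ rows, a standard Gaussian vector $g$, and a bounded set $U$, it states that
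$$\mathbb E\sup_{u\in U}\big|\|Au\|-\sqrt k\|u\|\big|\le C\,\mathbb E\sup_{u\in U}|\langle g,u\rangle|.$$
For $U=\operatorname{conv}\{\pm v_t(y)\}_y$, the right side is at most $C\sqrt\ell$. Some linear map $J$ therefore satisfies $|\|Ju\|-\|u\||\le\varepsilon/2$ on $U$.

Set $w_t(y)=Jv_t(y)/\|Jv_t(y)\|$, which is within $\varepsilon/2$ of $Jv_t(y)$. Since $(v_t(y)-v_t(y'))/2\in U$, passing from $v_t$ to $w_t$ changes pairwise distances by at most $2\varepsilon$. This gives (a).

By the minimax theorem,
$$\min_{\|x\|\le\|\theta\|}\max_{u\in U}\big(\langle Ju,\theta\rangle-\langle u,x\rangle\big)=\max_{u\in U}\big(\langle Ju,\theta\rangle-\|u\|\|\theta\|\big)\le\varepsilon\|\theta\|/2 .$$
Symmetry of $U$ and the normalization error give (b). □

## B Proof of Theorem 1

By rescaling, assume $\beta=R=1$. Then $\|\nabla q\|\le2$ on the unit ball. We use Appendix A with a value of $p$ chosen at the end.

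**Construction.** Write $\theta=(\theta_1,\dots,\theta_T)\in(\mathbb R^k)^T$. Column $t$ of $W_y$ is the vector $w_t(y)$ from Lemma 3, placed in block $t$. These columns are orthonormal. Define
$$F_y(\theta)=q(W_y^\top\theta),\qquad h^0_y(\theta)=4\|W_y^\top\theta\|^2,\qquad h^1_y=h^0_y+F_y .$$
With $\lambda=\ell/\varepsilon$, assign to a view $z$ the loss
$$f_z(\theta)=\frac1\lambda\log\sum_{y'\in Y(z)}e^{\lambda h^1_{y'}(\theta)}-\frac1\lambda\log\sum_{y'\in Y(z)}e^{\lambda h^0_{y'}(\theta)} .$$

**Gradient accuracy.** Fix $y$ and $\|\theta\|\le1$. We claim that
$$\mathbb E_z\|\nabla f_z(\theta)-\nabla F_y(\theta)\|^2\le C\varepsilon .\tag{4}$$

Apply Lemma 3(b) to each block of $\theta$ to obtain $x\in H$ with $\|x\|\le1$. Put $e_z=2\varepsilon+\|(P_z-P_y)x\|$. Then $2\varepsilon\le e_z\le3$, and Lemma 1 gives $\mathbb Ee_z\le3\varepsilon$.

For $y'\in Y(z)$, write $\rho_t=\rho_t(y,y')$ and
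$$a=W_y^\top\theta,\quad a'=W_{y'}^\top\theta,\quad b=(\rho_ta_t)_t,\quad g=\nabla q(a),\quad \Delta(y')=\sum_t\omega_ta_t^2 .$$
The vectors $a,a',b$ lie in the unit ball. Since $P_{z,t}$ fixes $v_t(y')$,
$$\langle v_t(y'),x_t\rangle=\rho_t\langle v_t(y),x_t\rangle+\langle v_t(y'),(P_{z,t}-P_{y,t})x_t\rangle .$$
Consequently,
$$\|a'-b\|\le e_z,\qquad \|b-a\|^2\le\Delta .\tag{5}$$

The zero-chain property and smoothness give $\|g_{>j}\|\le\|a_{\ge j}\|$. Summation by parts and (3) yield
$$\sum_t\omega_tg_t^2=\omega_1\|g\|^2+\sum_{j<T}(\omega_{j+1}-\omega_j)\|g_{>j}\|^2\le4p+\sum_t\omega_{t+1}a_t^2\le4p+3\Delta .\tag{6}$$

By (5), $\|a'\|^2\le\|b\|^2+2e_z\le\|a\|^2-\Delta+2e_z$. Smoothness and (6) also give
$$q(a')\le q(a)+\sum_t\omega_t|a_tg_t|+\tfrac12\Delta+2e_z\le q(a)+\tfrac52\Delta+2p+2e_z .$$
Therefore, for both $i=0$ and $i=1$,
$$h^i_{y'}(\theta)\le h^i_y(\theta)-\Delta(y')+11e_z .\tag{7}$$

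Let $\pi_i$ be the distribution on $Y(z)$ proportional to $e^{\lambda h^i_{y'}(\theta)}$. Its entropy is at most $\ell$, and $y\in Y(z)$. Hence $\mathbb E_{\pi_i}h^i_{y'}(\theta)\ge h^i_y(\theta)-\ell/\lambda$. Combining this with (7) gives
$$\mathbb E_{\pi_i}\Delta\le12e_z .\tag{8}$$

For any vector $u$, Lemma 3(a) implies
$$\|(W_{y'}-W_y)u\|^2\le2\sum_t\omega_tu_t^2+8\varepsilon\|u\|^2.$$
We apply this to $u=a$ and $u=g$. Since $\nabla h^0_{y'}=8W_{y'}a'$ and $\nabla F_{y'}=W_{y'}\nabla q(a')$, equations (5) and (6) give
$$\|\nabla h^i_{y'}-\nabla h^i_y\|^2\le C(\Delta(y')+e_z).$$
Finally,
$$\nabla f_z-\nabla F_y=\mathbb E_{\pi_1}[\nabla h^1_{y'}-\nabla h^1_y]-\mathbb E_{\pi_0}[\nabla h^0_{y'}-\nabla h^0_y].$$
By Jensen's inequality and (8), its squared norm is at most $Ce_z$. This proves (4).

**Exact population risk.** Put $\eta=\sqrt\varepsilon$ and $\bar f_y=\mathbb E_zf_z$. Under $\Pi_y$, with probability $1-\eta$, a client is a point mass at a random view $z$, with loss $f_z$. Otherwise it is a point mass at a special sample $(\star,y)$, with loss
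$$F_y+\frac{1-\eta}{\eta}(F_y-\bar f_y).$$
The population risk is exactly $F_y$. By (4) and Jensen's inequality, the mean squared gradient dissimilarity on the unit ball is at most $C\varepsilon/\eta=C\eta$.

**Information bound.** A special client appears with probability at most $M\eta$, and this event is independent of $y$. On its complement the learner sees only $M$ independent views, whatever $n$ is. Lemmas 2 and 3(a) give
$$\mathbb E\sum_{t\ge s}(W_y^\top\hat\theta)_t^2\le M\eta+C\varepsilon\le CM\eta .$$
Choose $p=(c\xi^2/M)^4$, so that $\eta=c\xi^2/M$. The three properties follow, using (2). The dimension is $Tk\le T(M/\xi)^{CM}$. □

## C Proof of Corollary 1

Let $\gamma=\min\{1,G/(\beta R)\}$ in case (a), and $\gamma=\min\{1,G/L\}$ in case (b). Set $\xi=c\gamma^2/M^4$, $T=s_*$ and $r=R/\sqrt T$.

Since $T^{3/2}\le CM^2\xi^{-1/2}$, a small enough $c$ ensures $\xi T^{3/2}\le\gamma/100$. For either chain below, Theorem 1 and Markov's inequality give some $y$ for which $a=W_y^\top\hat\theta$ satisfies $|a_T|\le r/4$ with probability at least $9/10$.

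**Case (a).** Use Nesterov's chain
$$q(a)=\frac\beta8\Big((a_1-r)^2+\sum_{t<T}(a_{t+1}-a_t)^2\Big).$$
It satisfies the hypotheses of Theorem 1 and vanishes at $r\mathbf 1\in\mathbb B_R$. The dissimilarity is at most $\xi\beta R\le G$. If $|a_T|\le r/4$, Cauchy–Schwarz gives $q(a)\ge\beta R^2/(16T^2)$.

**Case (b).** Put $\delta=r/(8T)$ and $\beta=4L/\delta$. Use the Moreau envelope of Nemirovski's chain:
$$m(b)=L\max_t(-b_t-t\delta),\qquad q(a)=\min_b\Big\{m(b)+\frac\beta2\|a-b\|^2\Big\}.$$
The function $q$ is convex, $L$-Lipschitz and $\beta$-smooth, and $m-L\delta/8\le q\le m$. Its gradient at $a$ is a subgradient of $m$ at a point within $\delta/4$ of $a$. If $a_{\ge j}=0$, no index $t>j$ attains the maximum at that point. Thus $q$ is a zero-chain.

Moreover, $\|\nabla q(0)\|\le L\le\beta R$ and $\xi\beta R=32L\xi T^{3/2}\le G$. We have $q(r\mathbf 1)\le-Lr$, whereas $|a_T|\le r/4$ implies $q(a)\ge-Lr/2$. The excess risk is therefore at least $LR/(2\sqrt T)$. □

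## D Proof of Theorem 2

The case $\mu=0$ follows from the case $\mu=2000\alpha/R^2$. Assume therefore that $\mu>0$. Put $\kappa=\beta/\mu$ and $A=\mu R^2/\alpha\ge2000$, so that $\kappa A\le\Lambda$.

Let $K=\lceil C_1\Lambda\rceil$ for a sufficiently large absolute constant $C_1$, and set
$$T=K^2,\qquad \delta=K^{-4},\qquad B=K^3,\qquad p=K^{-18}.$$
We work directly on the space $H$ of Appendix A.

**A smooth link between levels.** For $x\in H_t$ and $x'\in H_t^{\otimes3}$, let $r^2=\|x\|^2+\|x'\|^2$. For $r>0$, define
$$N(x,x')_i=\sum_{j,k}x'_{ijk}x_jx_k+\sum_{j,k,l,m}x'_{ijk}x'_{jlm}x'_{klm},\qquad D(x,x')=x-\frac{N(x,x')}{r^2}.$$
By Cauchy–Schwarz, each sum in $N$ is the diagonal restriction of a trilinear map of norm at most one. Hence the $j$th derivative of $D$ has norm at most $Cr^{1-j}$ for $0\le j\le3$, in every dimension. For every unit vector $v$, we have $N(av,bv^{\otimes3})=(a^2b+b^3)v$, and so
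$$D(av,bv^{\otimes3})=(a-b)v .\tag{9}$$

Choose a smooth even function $\psi$ with $\psi(0)=0$ such that:

- $0\le\psi''\le1$ and $|\psi'''|\le C/\delta$;
- $\psi''=0$ on $[0,\delta]\cup[3,\infty)$;
- $\psi''=1$ on $[2\delta,2]$.

Then $|\psi'(u)-u|\le2\delta$ for $|u|\le2$. The first three derivatives of $u\mapsto\psi(\|u\|)$ have norms at most $\min\{\|u\|,3\}$, $1$ and $C/\delta$, respectively.

Since $\|D\|\le Cr$, the function $\psi(\|D(x,x')\|)$ vanishes for $0<r\le c\delta$. Extend it by zero at the origin. By the chain rule, its first three derivatives have norms at most $C$, $C$ and $C/\delta$.

Let $v^\circ=v_1(+,\dots,+)$, and define
$$Q(x)=\psi(\langle v^\circ,x_1\rangle-1)+\sum_{t<T}\psi(\|D(x_t,x_{t+1})\|).$$
This function does not depend on $y$. Each block occurs in at most two terms, so
$$\|\nabla Q\|\le C\sqrt T,\quad \|\nabla^2Q\|\le C,\quad \|\nabla^3Q\|\le C/\delta,\quad 0\le Q(x)\le1+C\sqrt T\|x\| .\tag{10}$$

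Write $Q_z=Q\circ P_z$ and $Q_y=Q\circ P_y$. Put $a_t=\langle v_t(y),\theta_t\rangle$ and $\rho=\langle v^\circ,v_1(y)\rangle\in[1-p,1]$. By (9),
$$Q_y(\theta)=\psi(\rho a_1-1)+\sum_{t<T}\psi(a_t-a_{t+1}).\tag{11}$$
In particular, $Q_y$ is convex.

**Client losses.** Let $\chi:H\to[0,1]$ be a smooth radial cutoff, equal to one on $\mathbb B_B$ and zero outside $\mathbb B_{2B}$, with $\|\nabla^j\chi\|\le C/B^j$ for $j=1,2$. For $0<\mu_0\le1$, a client is a point mass at a view $z$, with loss
$$f_z(\theta)=\chi(\theta)Q_z(\theta)+\mu_0\|\theta\|^2 .$$
By (10),
$$\|\nabla^2f_z-\chi\nabla^2Q_z-2\mu_0I\|\le C\sqrt T/B\le CK^{-2}.\tag{12}$$
Thus every $f_z$ is $C_0$-smooth for an absolute constant $C_0\ge1$.

If $\kappa<C_0$, then $\mathcal T\le\sqrt{C_0}\log\Lambda$, and the theorem is vacuous for small $c$. Otherwise set $\mu_0=C_0/\kappa$, which is at least $1/K$. Write $F=\mathbb E_zf_z$.

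**Dissimilarity.** Outside $\mathbb B_{2B}$, all clients agree. For $\|\theta\|\le2B$, we have
$$\nabla Q_z-\nabla Q_y=P_z\big(\nabla Q(P_z\theta)-\nabla Q(P_y\theta)\big)+(P_z-P_y)\nabla Q(P_y\theta).$$
Both $\theta$ and $\nabla Q(P_y\theta)$ are fixed as $z$ varies. Lemma 1 and (10) therefore give
$$\mathbb E\|\nabla Q_z-\nabla Q_y\|^2\le Cp(B^2+T),\qquad \mathbb E|Q_z-Q_y|^2\le CpTB^2 .$$
It follows that, for every $\theta$,
$$\mathbb E\|\nabla f_z-\nabla F\|^2\le\mathbb E\|\nabla(\chi(Q_z-Q_y))\|^2\le CK^{-12}.\tag{13}$$

**Strong convexity.** For $\|\theta\|\le2B$ and a fixed unit vector $u$, equation (10) gives
$$\big|u^\top(\nabla^2Q_z-\nabla^2Q_y)u\big|\le\frac C\delta\|(P_z-P_y)\theta\|+C\|(P_z-P_y)u\| .$$
By Lemma 1, the expectation is at most $C\sqrt p\,B/\delta=CK^{-2}$. Convexity of $Q_y$ and (12) now imply, on all of $H$,
$$\nabla^2F\succeq(2\mu_0-CK^{-2})I\succeq\mu_0I .$$

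**Location of the minimizer.** Let $\zeta\in(0,1)$ solve $(1-\zeta)^2=2\mu_0\zeta$. Then $c/\sqrt\kappa\le\log(1/\zeta)\le C/\sqrt\kappa$, so $\zeta^T\le K^{-3}$. Define
$$\theta^\circ=(\zeta^tv_t(y))_{t\le T},\qquad R_0=\frac2{\sqrt{1-\zeta^2}} .$$
We have $R_0\ge2$ and $\|\theta^\circ\|\le R_0/2<B$.

The sequence $a_t=\zeta^t$ solves $2a_t-a_{t-1}-a_{t+1}+2\mu_0a_t=0$. By (11), the gradient of $Q_y+\mu_0\|\cdot\|^2$ at $\theta^\circ$ therefore has norm at most $C(\delta\sqrt T+p+\zeta^T)$. These three terms come from replacing $\psi'(u)$ by $u$, replacing $\rho$ by one, and truncating the chain.

Together with (13), this gives $\|\nabla F(\theta^\circ)\|\le CK^{-3}$. Hence the minimizer $\theta^\star$ of $F$ satisfies
$$\|\theta^\star-\theta^\circ\|\le CK^{-2},\qquad \|\theta^\star\|\le R_0 .\tag{14}$$

**Failure of every learner.** By (2) and the assumed bound on $M$, we have $s\le Cc\sqrt\kappa\log A$. For small $c$, this implies $\zeta^{2s}\ge A^{-1/2}$. Thus $s<T$ and
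$$\sum_{t=s}^T\zeta^{2t}=\frac{R_0^2}4\left(\zeta^{2s}-\zeta^{2T+2}\right)\ge\frac{R_0^2}{9\sqrt A}.\tag{15}$$

Projecting a learner's output onto $\mathbb B_{R_0}$ cannot increase its distance to $\theta^\star$. Apply Lemma 2, with $w_t=v_t$, to the projected output divided by $R_0$. For some $y$, with probability at least $9/10$, the component of the projected output in $\operatorname{span}\{v_t(y):t\ge s\}$ has norm at most $CK^{-4}R_0$. On this event, (14) and (15) give
$$\|\hat\theta-\theta^\star\|\ge\tfrac14R_0A^{-1/4}.$$

**Rescaling.** Set
$$\phi(\theta;z)=\frac{\beta R^2}{C_0R_0^2}\,f_z(R_0\theta/R).$$
Every loss is $\beta$-smooth. The population risk is $\mu$-strongly convex, with its minimizer in $\mathbb B_R$. By (13), the root mean square dissimilarity is at most $CK^{-6}\beta R\le G$. On the event above, the excess risk is at least
$$\frac\mu2\cdot\frac{R^2}{16\sqrt A}=\frac{\alpha\sqrt A}{32}>\alpha .\qquad\square$$

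## E Proofs of Theorem 3 and Corollary 2

**Inexact acceleration.** We use Proposition 2 of Schmidt et al. (2011). For convex $\beta$-smooth $\Phi$ with minimizer $\theta^\star$, start at $y_0=x_0$ and iterate
$$x_j=y_{j-1}-\frac{\nabla\Phi(y_{j-1})+e_j}\beta,\qquad y_j=x_j+\frac{j-1}{j+2}(x_j-x_{j-1}).$$
For arbitrary errors $e_j$,
$$\Phi(x_N)-\Phi(\theta^\star)\le\frac{2\beta}{(N+1)^2}\Big(\|x_0-\theta^\star\|+\frac2\beta\sum_{j\le N}j\|e_j\|\Big)^2.\tag{16}$$

Put $A=\beta R^2/\alpha$ and start at zero. If $\mu=0$, run $\lceil3\sqrt A\rceil$ steps. If $\mu>0$, run $J+1$ restarted epochs of length $\lceil4\sqrt{\beta/\mu}\rceil$, where $J=\lceil\log_2(R\sqrt{\mu/\alpha})\rceil$. In both cases the total number of steps is $N\le C\mathcal T\le CA$.

**Reusing clients.** Divide the steps into blocks of length $k=\lfloor\frac12\log_5(\beta R/\nu)\rfloor\ge1$. Use $\nabla\hat\Phi_i$ throughout block $i$. This needs $\lceil N/k\rceil$ clients.

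Compare block $i$ with a run that starts from the same state and uses exact population gradients. That run is independent of client $i$. At its query point after $j$ steps, the norm $\tilde e_j$ of $\nabla\hat\Phi_i-\nabla\Phi$ therefore has expectation at most $\nu$.

Let $\delta_j$ be the larger of the distances between the two $x$-iterates and the two $y$-iterates after $j$ steps of the block. The momentum coefficients lie in $[0,1]$, including at restarts. By Assumption 3,
$$\delta_0=0,\qquad \delta_{j+1}\le5\delta_j+2\tilde e_j/\beta .$$
Hence $\mathbb E\delta_j\le(5^j-1)\nu/(2\beta)$. The gradient error at the actual query point is at most $\tilde e_j+2\beta\delta_j$, whose expectation is at most $5^j\nu\le\sqrt{\beta R\nu}$.

By Markov's inequality and $\nu\le c\beta RA^{-5}$, with probability at least $9/10$,
$$b:=\frac{2N}\beta\sum_{j\le N}\|e_j\|\le20N^2R\sqrt{\frac\nu{\beta R}}\le\frac14\sqrt{\frac\alpha\beta}.$$

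If $\mu=0$, equation (16) bounds the excess risk by $2\beta(R+b)^2/(9A)\le\alpha$.

If $\mu>0$, let $r_j$ be the distance to $\theta^\star$ after $j$ epochs. The next epoch ends with excess risk at most $\mu(r_j+b)^2/8$, so $r_{j+1}\le(r_j+b)/2$. Thus $r_J\le2^{-J}R+b$, and the final excess risk is at most $\mu(\sqrt{\alpha/\mu}+2b)^2/8\le\alpha$. This proves Theorem 3. □

**Upper bound in Corollary 2.** Given unbiased gradients of variance at most $\sigma^2$, the method of Lan (2012) makes $N$ queries in $\mathbb B_R$ and has expected excess risk at most
$$C\left(\beta R^2/N^2+\sigma R/\sqrt N\right).\tag{17}$$
Using one fresh client per query gives $\sigma=\nu$ and proves the case $\mu=0$.

For $\mu>0$, first use (17) to reach excess risk $\mu R^2$ with probability at least $9/10$. From such a point, the multistage method of Ghadimi & Lan (2013) reaches expected excess risk $\alpha/10$ in
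$$O\left(\sqrt{\beta/\mu}\,\log(\mu R^2/\alpha)+\nu^2/(\mu\alpha)\right)$$
queries. Both phases use $O(\mathcal T+\mathcal S)$ clients.

**Lower bound in Corollary 2.** Theorem 2 supplies the first term. The second follows from the standard two-point argument, with $\mu$ replaced by $2000\alpha/R^2$ if it is zero.

In one dimension, take $\phi(\theta;z)=\mu\theta^2/2-z\theta$. Draw client means from $\mathcal N(m,G^2)$ and add independent $\mathcal N(0,\varsigma^2)$ noise to each sample, where $m=\pm2\sqrt{\mu\alpha}$. An $\alpha$-optimal point identifies the sign of $m$. The KL divergence between the two data distributions is $8M\mu\alpha/\nu^2$, so Pinsker's inequality forces $M\ge c\mathcal S$.

Under the additional hypotheses, $G\le\nu\le\sqrt2G$ and $\Lambda\le2\beta R/G$. Theorems 2 and 3 then give matching bounds. □

## F Proof of Proposition 1

**Part (a).** We combine optimistic online learning (Rakhlin & Sridharan, 2013) with a proximal step on a proxy loss, an idea also used by Woodworth et al. (2023). The first client serves as the proxy.

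Set $w_2=0$ and $\eta=R/(2G\sqrt{M-1})$. For $i=2,\dots,M$, choose measurably
$$\theta_i\in\arg\min_\theta\Big\{\hat\Phi_1(\theta)+\frac{\|\theta-w_i\|^2}{2\eta}\Big\},\qquad g_i=\nabla\hat\Phi_i(\theta_i),\qquad w_{i+1}=w_i-\eta g_i .$$
A minimizer exists because $\hat\Phi_1-\Phi$ is $G$-Lipschitz and $\Phi$ is bounded below.

With $h_i=\nabla\hat\Phi_1(\theta_i)$, we have $\theta_i=w_i-\eta h_i$ and $\|g_i-h_i\|\le2G$. For a population minimizer $\theta^\star\in\mathbb B_R$,
$$\langle g_i,\theta_i-\theta^\star\rangle=\frac{\|w_i-\theta^\star\|^2-\|w_{i+1}-\theta^\star\|^2}{2\eta}+\frac\eta2\left(\|g_i-h_i\|^2-\|h_i\|^2\right).$$
The point $\theta_i$ is independent of client $i$. Summing, taking expectations and using convexity of $\Phi$ shows that the average of the $\theta_i$ has expected excess risk at most
$$\frac{R^2}{2\eta(M-1)}+2\eta G^2=\frac{2GR}{\sqrt{M-1}} .$$

**Part (b).** We use the Gaussian KL chain rule, as in Anonymous (2027), but compare with a population run instead of a neighboring dataset.

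Run the method in (17) with oracle $\nabla\hat\Phi(\theta)+\mathcal N(0,\tau^2I_d)$, where
$$N=\left\lceil C\sqrt{\beta R^2/\alpha}\,\right\rceil,\qquad \tau^2=\frac{c\alpha^2N}{dR^2}.$$
The ideal run uses $\nabla\Phi$ in place of $\nabla\hat\Phi$. By (17), it has excess risk at most $\alpha$ with probability at least $9/10$.

Compare the joint laws of the data and the oracle answers in the two runs. The ideal queries $\theta_j$ are independent of the data, so
$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})=\sum_{j=1}^N\frac{\mathbb E_{\rm ideal}\|\nabla\hat\Phi(\theta_j)-\nabla\Phi(\theta_j)\|^2}{2\tau^2}\le\frac{N\nu^2}{2M\tau^2}\le\frac1{50}.$$
By Pinsker's inequality, the total variation distance is at most $1/10$. The actual run therefore succeeds with probability at least $4/5$. □
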